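# On a finite difference derivation of the principal flow of gradient descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Backward error analysis describes gradient descent by a modified flow, given as a power series in the learning rate. Rosca, Wu, Qin and Dherin found, at every order, the terms of this series that contain only the gradient and the Hessian, and summed them to define *the principal flow*. We give a one page proof of their theorem. Newton's interpolation formula expresses the modified flow through differences of successive gradients. Taking one such difference amounts to multiplying by a multiple of the Hessian, up to terms with higher derivatives. The proof has no recurrence to solve and uses no generating functions or rooted trees. It also establishes existence and uniqueness of the modified flow, and gives a formula for the remaining terms.

## 1 Introduction

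We want to explain, as directly as possible, why a logarithm of the Hessian appears in continuous time models of gradient descent. Rosca et al. (2023) proved that the correction of order $h^p$ to the gradient flow is $-\frac{1}{p+1}(\nabla^2E)^p\nabla E$, plus terms containing third or higher derivatives of the loss. In their proof the coefficients emerge as the solution of a nonlinear recurrence. Here they are the weights of a classical rule for estimating the velocity of a curve from equally spaced samples. The use of this rule on the iterates of a map is taken from Gelfreich and Vieiro (2018, 2024).

The paper is arranged as follows:

- In Section 2 we recall modified flows, locate the work in existing proofs, and illustrate the alternative at first order.
- In Section 3 we state the theorem of Rosca et al. and deduce **the principal flow** (PF) from it.
- In Appendix A we give **the complete proof**, for the Euler update of an arbitrary smooth vector field.
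- In Appendix B we read off the non-principal terms from the same calculation.

**Notation**: The loss $E$ is a smooth function of $\theta$ in an open subset of $\mathbb R^D$. Its Hessian has eigenvalues $\lambda_i$ and orthonormal eigenvectors $u_i$. The forward difference of a sequence is $\Delta a_k=a_{k+1}-a_k$. Estimates $O(h^m)$ refer to $h\to0$ and are uniform for $\theta$ in compact sets, with the order $n$ and the number of steps fixed.

## 2 Modified flows for gradient descent

Gradient descent with learning rate $h$ produces the iterates

$$\theta_0=\theta,\qquad \theta_{k+1}=\theta_k+hg_k,\qquad g_k=f(\theta_k), \tag{1}$$

where $f=-\nabla E$. Given a vector field $v(\theta,h)$, let $x(t)$ solve $\dot x=v(x,h)$ with $x(0)=\theta$. We call $x(h)-\theta_1$ the *error* of $v$. Backward error analysis (BEA) asks for a *modified vector field of order $n$*: a field

$$\tilde f_n=f_0+hf_1+\dots+h^nf_n$$

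with smooth coefficients and error $O(h^{n+2})$.

### 2.1 The cost of existing proofs

The usual way to find $\tilde f_n$ is to expand $x(h)$ by repeated use of the chain rule and match powers of $h$. The unknown $f_p$ enter this expansion nonlinearly. Rosca et al. follow the coefficient $c_p$ of $(\nabla f)^pf$ through it by induction, arrive at

$$c_p=-\sum_{k=2}^{p+1}\frac1{k!}\sum_{l_1+\dots+l_k=p+1-k}c_{l_1}\cdots c_{l_k},$$

and solve this recurrence with a generating function. The work therefore lies in computing the trajectory from the field and then inverting the computation.

### 2.2 Backward error analysis by finite differences

Both steps can be avoided, because we already know points on the trajectory: up to a small error it visits $\theta_0,\theta_1,\theta_2,\dots$ at times $0,h,2h,\dots$. Its initial velocity is approximated by a *linear* combination of these points, namely

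$$F_n(\theta,h)=\sum_{p=0}^n\frac{(-1)^p}{p+1}\,\Delta^pg_0. \tag{2}$$

Lemma A.2 shows that $\tilde f_n$ is the Taylor polynomial of $F_n$ of degree $n$ in $h$. For instance,

$$F_1=g_0-\tfrac12(g_1-g_0)=-\nabla E-\tfrac h2\nabla^2E\,\nabla E+O(h^2),$$

which gives the implicit gradient regularization flow of Barrett and Dherin (2021).

## 3 The principal flow

**Our approach**. To first order in the displacement, one step changes $g_k$ by $-h\nabla^2E\,g_k$. We may therefore replace $\Delta$ by $-h\nabla^2E$ in Eq 2, at the cost of terms with higher derivatives. We first specify what these terms are.

**Definition 3.1.** A *term* is either $f$ or an expression $\nabla^jf[\tau_1,\dots,\tau_j]$, where $j\ge1$ and the $\tau_i$ are terms, with everything evaluated at $\theta$. A term is **non-principal** if it contains some $\nabla^jf$ with $j\ge2$. We write $\mathcal C$ for any finite linear combination of non-principal terms whose coefficients are polynomials in $h$ that do not depend on $f$ or $\theta$.

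For gradient descent, every term in $\mathcal C$ contains a derivative of $E$ of order at least three.

**Theorem 3.1** (Rosca et al., 2023, Theorem 3.1). *For every $n\ge0$, gradient descent has exactly one modified vector field of order $n$, and it is*

$$\tilde f_n=-\sum_{p=0}^n\frac{h^p}{p+1}(\nabla^2E)^p\nabla E+\mathcal C.$$

*Its coefficients $f_p$ do not depend on $n$.*

The proof is in Section A.2. The original statement describes the derivatives in $\mathcal C$ as being of order higher than three. The third order flow and the general theorem in the appendix of that paper show that order three is included.

Collecting all orders and substituting $(\nabla^2E)^p=\sum_i\lambda_i^pu_iu_i^T$ gives:

**Corollary 3.1.** *As a formal power series in $h$, the full modified vector field is*

$$\sum_{i=0}^{D-1}\Big(-\sum_{p=0}^\infty\frac{(h\lambda_i)^p}{p+1}\Big)(\nabla E^Tu_i)\,u_i \tag{3}$$

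*plus a series of non-principal terms.*

**Definition 3.2** (Rosca et al., 2023). The **principal flow** is

$$\dot\theta=\sum_{i=0}^{D-1}\frac{\log(1-h\lambda_i)}{h\lambda_i}(\nabla E^Tu_i)\,u_i,$$

where the quotient is read as $-1$ when $h\lambda_i=0$.

**Theorem 3.2** (Rosca et al., 2023, Theorem 3.2). *Eq 3 is the Taylor series at $h=0$ of the vector field of the PF.*

**Proof:** Set $z=h\lambda_i$ in $\log(1-z)/z=-\sum_{p\ge0}z^p/(p+1)$. $\square$

**Remark 3.1.** The logarithm in the PF is the one in the classical identity $h\frac{d}{dt}=\log(1+\Delta)$, evaluated at $\Delta=-h\nabla^2E$. Our proof needs only the finite version of this identity for polynomials (Eq 8).

## 4 Future work

**Other optimizers**. The proof uses the fact that the same map is applied at every step. We leave open whether differences of iterates also shorten the derivations for mini-batch training, where the map changes from step to step.

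**Large learning rates**. Theorem 3.1 concerns expansions as $h\to0$. Bounding the distance between the PF and gradient descent when some $h\lambda_i$ exceeds $1$ is a separate problem, which we do not address.

## 5 Related work

**The principal flow and its extensions**. The results of Section 3 are due to Rosca et al. (2023), and our contribution is the proof. Miyagawa (2022) derives the corrections of all orders through a recursion in Lie derivatives. Li et al. (2024) construct a stochastic counterpart of the PF using generating functions. Cattaneo and Shigida (2025) obtain a PF for heavy-ball momentum from an analysis based on rooted trees.

**Tree expansions**. Existence and uniqueness of modified fields are classical, as is their expansion as a B-series indexed by rooted trees (Hairer et al., 2006, Chapter IX; see also Calaque et al., 2011). That theory offers another route to Theorem 3.1. The term $(\nabla f)^pf$ corresponds to the tree without branching, so its coefficient can be found by solving the linear case. This last step is short. However, it requires knowing beforehand that $f_p$ is a universal expression in the derivatives of $f$, which is proved by expanding the flow and inverting the expansion recursively. We use neither that structure theorem nor the solution of the linear case.

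**Interpolating vector fields**. The work closest in method is that of Gelfreich and Vieiro (2018, 2024, 2026). Up to the scaling of time, Eq 2 is their forward interpolating vector field. Lemma A.2 is in substance their result, and we borrow their use of the exactness of interpolation on polynomials. Their 2018 proof, for a symmetric scheme, relies on averaging theory. Their 2024 proof first builds the modified field by a multi-index recursion in Lie derivatives. We dispense with any prior construction by applying the interpolation formula to the leading error as well, using the standard fact that this error adds up linearly over a fixed number of steps. This shortcut, and the extraction of the principal terms through Eq 5, are what we add.

## 6 Conclusion

The theorem behind the principal flow follows from two linear facts. The modified vector field is a fixed combination of differences of gradients, and each difference acts as $-h\nabla^2E$ up to non-principal terms. The coefficients come from differentiating a binomial coefficient at zero.

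## A Proofs

### A.1 Setting

Here $f$ is any smooth vector field on an open subset of $\mathbb R^D$, and $\theta_k$, $g_k$ and $F_n$ are given by Eqs 1 and 2. We write $J=\nabla f(\theta)$ for the Jacobian at the starting point. It does not depend on $k$, and it need not be symmetric or invertible.

Besides Taylor's theorem we use one standard fact (Hartman, 1964, Chapter V). If $v(\theta,h)$ is smooth, the solution of $\dot x=v(x,h)$, $x(0)=\theta$ exists for small $|t|$, locally uniformly in $(\theta,h)$, and is smooth in $(t,\theta,h)$.

### A.2 Principal terms of every order

**Theorem A.1.** *For every $n\ge0$, the Euler update in Eq 1 has exactly one modified vector field of order $n$, and it is*

$$\tilde f_n=\sum_{p=0}^n\frac{(-1)^p}{p+1}(hJ)^pf+\mathcal C.$$

*Its coefficients $f_p$ do not depend on $n$.*

**Proof:** By Lemma A.2 below, a field has error $O(h^{n+2})$ exactly when it equals $F_n+O(h^{n+1})$. So $\tilde f_n$ exists, is unique, and is the Taylor polynomial of $F_n$ of degree $n$ in $h$. The field $\tilde f_{n+1}$ also has error $O(h^{n+2})$, so it has the same coefficients up to degree $n$.

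It remains to expand $F_n$. Put $d_k=\theta_k-\theta=O(h)$ and define $r_k$ by $g_k=f(\theta)+Jd_k+r_k$. Taylor's theorem gives

$$r_k=\sum_{j=2}^n\frac1{j!}\nabla^jf[d_k,\dots,d_k]+O(h^{n+1}). \tag{4}$$

Since $d_0=0$ and $d_{k+1}=d_k+hf(\theta+d_k)$, induction on $k$ shows that each Taylor coefficient of $d_k$ in $h$ is a fixed linear combination of terms. Each summand in Eq 4 begins with a derivative of order $j\ge2$, so $r_k=\mathcal C+O(h^{n+1})$.

Now take differences in $g_k=f(\theta)+Jd_k+r_k$. As $\Delta d_k=hg_k$,

$$\Delta g_k=hJg_k+\Delta r_k. \tag{5}$$

The constant matrix $hJ$ commutes with $\Delta$, so applying Eq 5 $p$ times yields

$$\Delta^pg_0=(hJ)^pf+\sum_{q=1}^p(hJ)^{p-q}\Delta^qr_0=(hJ)^pf+\mathcal C+O(h^{n+1}). \tag{6}$$

The last equality holds because $\Delta^qr_0$ is an integer combination of $r_0,\dots,r_q$, and $J$ times a non-principal term is non-principal. Substituting Eq 6 into Eq 2 proves the theorem. $\square$

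For $f=-\nabla E$ we have $(-hJ)^pf=-h^p(\nabla^2E)^p\nabla E$, which gives Theorem 3.1.

**Lemma A.2.** *A smooth field $v(\theta,h)$ has error $O(h^{n+2})$ if and only if $v=F_n+O(h^{n+1})$.*

**Proof:** The error is smooth in $(\theta,h)$ and vanishes at $h=0$. Let $m$ be the largest integer in $\{1,\dots,n+2\}$ for which it is $O(h^m)$, and write it as $h^me(\theta)+O(h^{m+1})$. The function $e$ is smooth, and it is not identically zero if $m\le n+1$.

*The errors add up.* For each fixed $k$,

$$x(kh)=\theta_k+k\,h^me(\theta)+O(h^{m+1}). \tag{7}$$

This is clear for $k=0$. Restarting the flow at $x(kh)$ gives

$$x((k+1)h)=x(kh)+hf(x(kh))+h^me(x(kh))+O(h^{m+1}).$$

Eq 7 for $k$ implies $f(x(kh))=g_k+O(h^m)$ and $e(x(kh))=e(\theta)+O(h)$, so Eq 7 holds for $k+1$.

*Newton's formula recovers the velocity.* A polynomial $P$ of degree at most $n+1$ satisfies $P(s)=\sum_{j=0}^{n+1}\binom sj\Delta^jP(0)$, since the two sides agree at $s=0,\dots,n+1$ by the binomial theorem for $(1+\Delta)^s$. The derivative of $\binom s{p+1}=\frac{s(s-1)\cdots(s-p)}{(p+1)!}$ at $s=0$ is $\frac{(-1)^p}{p+1}$. Hence

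$$P'(0)=\sum_{p=0}^n\frac{(-1)^p}{p+1}\Delta^{p+1}P(0). \tag{8}$$

Take $P$ to be the Taylor polynomial of $s\mapsto x(sh)$ of degree $n+1$ at $s=0$. Then $P'(0)=hv$, and $P(k)=x(kh)+O(h^{n+2})$ for $0\le k\le n+1$. Insert Eq 7 into Eq 8. The sequence $\theta_k$ contributes $hF_n$, because $\Delta\theta_k=hg_k$. The linear sequence $k\,h^me$ contributes $h^me$. Therefore

$$h(v-F_n)=h^me+O(h^{m+1})+O(h^{n+2}).$$

If $m=n+2$, the right side is $O(h^{n+2})$. If $m\le n+1$, it fails to be $O(h^{n+2})$ at any point where $e\neq0$. $\square$

## B The non-principal terms

The first equality in Eq 6 is exact, so it also identifies the remainder in Theorem A.1. That remainder is the Taylor polynomial of degree $n$ in $h$ of

$$\sum_{1\le q\le p\le n}\frac{(-1)^p}{p+1}(hJ)^{p-q}\Delta^qr_0. \tag{9}$$

As a check, take $n=2$. Since $d_k=khf+O(h^2)$, Eq 4 gives $r_k=\frac12k^2h^2\,\nabla^2f[f,f]+O(h^3)$. Up to $O(h^3)$, Eq 9 is then

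$$-\tfrac12\Delta r_0+\tfrac13\Delta^2r_0=\big(-\tfrac14+\tfrac13\big)h^2\,\nabla^2f[f,f]=\tfrac{h^2}{12}\nabla^2f[f,f].$$

For gradient descent this equals $-\frac{h^2}{12}\nabla^3E[\nabla E,\nabla E]$, the non-principal term that Rosca et al. (2023) obtain by a separate third order calculation.
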